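# A DICHOTOMY FOR NONLINEAR NATURAL POLICY GRADIENT IN FINITE-HORIZON MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact natural policy gradient (NPG) multiplies the probability of an action with advantage $A$ by $e^{\eta A}$. Barua and Khodadadian have shown that its optimality gap after $T$ steps at horizon $H$ is $O((H\log|\mathcal A|+H^2)/T)$, whatever the number of states. We determine what becomes of this guarantee when $\eta A$ is replaced by a nonlinear function $\phi(A)$, for a class of local rules that includes clipped, squashed and asymmetrically weighted advantages. There are exactly two possibilities. If the graph of $\phi$ lies above a line through the origin, the NPG bound holds up to a factor $\log T$. Otherwise, on a process of polynomial size, the gap stays $\Omega(H)$ for $e^{\Omega(H)}$ iterations. In particular NPG is the only polynomial-time update with $\phi$ odd or concave, and already $\phi(x)=x+\varepsilon\sin x$ is exponentially slow. We also find the exact exponent. Removing an initial gap $\Gamma$ takes $e^{(\Lambda+o(1))\Gamma}$ iterations in the worst case, where $\Lambda$ is the least $\lambda$ such that $\phi$ dominates a positive multiple of $(1-e^{-\lambda x})/\lambda$. The lower bound composes the delay amplifiers of a recent two-state construction so that they multiply regret.

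## 1. Introduction

### 1.1. The objects

A *process* has finite state and action sets $\mathcal S,\mathcal A$, a horizon $H$, and kernels $P^h$ and rewards $r^h\in[0,1]$ for $h=1,\dots,H$. For a nonstationary policy $\pi$ put $V^{\pi,H+1}=0$ and

$$Q^{\pi,h}=r^h+P^hV^{\pi,h+1},\qquad V^{\pi,h}(s)=\sum_a\pi^h(a\mid s)Q^{\pi,h}(s,a),\qquad A^{\pi,h}=Q^{\pi,h}-V^{\pi,h}.$$

Every iteration $\pi_0,\pi_1,\dots$ starts from the uniform policy. Its *gaps* and its *initial gap* are

$$g_t^h(s)=V^{\star,h}(s)-V^{\pi_t,h}(s),\qquad \Gamma=\max_{h,s}g_0^h(s)\le H .$$

A *local rule* takes a fully supported distribution $\pi$ on a finite set and a vector $A$ with $\sum_a\pi(a)A(a)=0$. It returns a fully supported distribution $\pi^+$, with the same ratio $\pi^+(a)/\pi(a)$ for actions of equal advantage. One iteration applies the rule to $\pi_t^h(\cdot\mid s)$ and $A^{\pi_t,h}(s,\cdot)$ at all pairs $(h,s)$ simultaneously. Advantages are exact.

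A *response* is a nondecreasing Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $x\phi(x)>0$ for $x\ne0$. The main example of a local rule is the *$\phi$-update*

$$\pi^+(a)=\pi(a)\,e^{\phi(A(a))}/Z, \tag{1}$$

where $Z$ normalizes and $\phi$ is a response with $\liminf_{x\downarrow0}\phi(x)/x>0$. NPG is the case $\phi(x)=\eta x$. Our proofs use only two properties of (1).

**Definition 1.1.** Write $m=\sum_a\pi(a)|A(a)|$ and $I=\sum_a\pi^+(a)A(a)$. A local rule is *regular with response $\phi$* if there is $L\ge1$ such that $\phi$ is $L$-Lipschitz and, for all inputs and all actions $a$,

$$-L(m+I)\le\log\frac{\pi^+(a)}{\pi(a)}-\phi(A(a))\le Lm, \tag{R1}$$

$$I\ge\min(m,m^2)/L. \tag{R2}$$

Condition (R1) says that, against a nearly deterministic policy, a rare action with advantage $x$ grows by the factor $e^{\phi(x)}$. Condition (R2) says that the rule does not stall. Lemma 2.1 verifies both for (1) and for a family of $f$-divergence proximal steps.

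### 1.2. The source, and the question it raises

For NPG, Barua and Khodadadian [2, Theorem 1] prove

$$g_T^1(s)\le\frac{H\log|\mathcal A|}{\eta T}+\frac{H^2}{T}. \tag{2}$$

The paper [1] gives a lower bound $(H-1)/(4T)$ that holds for every step size. Its device is a *delay amplifier*: a decision between a block that is still being learned and a slightly inferior exit. The block's early mistakes accumulate as evidence for the exit, and one reward is tuned so that this evidence cancels at time $T$. Section 6.1 of [1] observes that the device conserves regret, and asks whether compositions of it can multiply regret.

For NPG itself, (2) leaves room for only a polynomial gain. Practical variants, however, often transform the advantage before exponentiating it. Muesli clips it on both sides [8], and advantage-weighted regression caps the resulting weight [9]. We therefore put the question of [1] to every regular rule. Which rules conserve regret, and at what rate can the others be made to multiply it?

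### 1.3. Results

Fix a regular rule with response $\phi$.

**Theorem 1.2 (the dichotomy).**

1. *Suppose there is $\eta>0$ with $\phi(x)\ge\eta x$ for all $x$. Then there is $C$ such that, on every process and for all $h$, $s$ and $T\ge1$,*
$$g_T^h(s)\le C\,\frac{H\log|\mathcal A|+H^2\log(eT)}{T}.$$
2. *Suppose there is no such $\eta$. Then there is $c_0>0$ such that, for every large $H$, some process with horizon $H$ and $H^{O(1)}$ states and actions has a state $s_0$ with*
$$g_T^1(s_0)\ge c_0H\qquad\text{for all }T\le e^{c_0H}.$$

Both parts follow from sharper statements. Let $\psi_\lambda(x)=(1-e^{-\lambda x})/\lambda$, with $\psi_0(x)=x$, and define the *index*

$$\Lambda=\inf\{\lambda\ge0:\ \phi\ge\eta\psi_\lambda\text{ on }\mathbb R\text{ for some }\eta>0\}\in[0,\infty]. \tag{3}$$

**Theorem 1.3 (upper bound).** *If $\Lambda<\infty$, there is $C$, depending only on the rule, such that on every process and for all $h$, $s$ and $T\ge1$,*

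$$g_T^h(s)\le C\,e^{\Lambda\Gamma}\,\frac{H\log|\mathcal A|+H^2\log(eT)}{T}.$$

**Theorem 1.4 (lower bound).** *Let $0<\lambda<\Lambda$. There is $C$, depending only on $\lambda$ and the rule, with the following property. For all integers $n\ge C$ and $H\ge Cn$, some process with horizon $H$, at most $Cn^3$ states, at most $n^C$ actions and $\Gamma\le n+C$ has a state $s_0$ with*

$$g_T^1(s_0)\ge n-1-\frac{\log(1+T)}{\lambda}\qquad\text{for all }T\ge0 .$$

Let $\mathcal T(R)$ be the worst-case number of iterations needed to bring all gaps down to $1$, over processes with $\Gamma\le R$ and $H+\log|\mathcal A|\le R^2$. The second restriction serves only to make polynomial factors negligible.

**Corollary 1.5 (the exact exponent).** $\displaystyle\lim_{R\to\infty}R^{-1}\log\mathcal T(R)=\Lambda$.

**Corollary 1.6 (a characterization of NPG).** *Among the updates (1) with $\phi$ odd or concave, NPG is the only one that reaches gap $1$ on every process in a number of iterations polynomial in $H$, $|\mathcal S|$ and $|\mathcal A|$.*

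**Remark 1.7 (values of the index).** The following values are computed in Section 5. All parameters are positive.

| $\phi(x)$ | $\Lambda$ |
|---|---|
| $\eta x$, or $\max(\eta x,-b)$ | $0$ |
| $\min(\eta x,b)$, or $\eta x$ clipped to $[-b,b]$, or $b\tanh(\eta x/b)$ | $\eta/b$ |
| $\eta_+x$ for $x\ge0$ and $\eta_-x$ for $x<0$ | $0$ if $\eta_-\le\eta_+$, otherwise $\infty$ |
| $x+\varepsilon\sin x$ with $\varepsilon<1$ | positive |

So clipping from below preserves the NPG rate up to a logarithm, while clipping from above makes the worst case exponential. So does any overweighting of negative advantages. Multiplying $\phi$ by a step size does not change $\Lambda$.

### 1.4. Why the exit is a staircase

Here is the idea behind Theorem 1.4. If no line through the origin supports $\phi$, then some advantage sequence alternating between two values $-v$ and $u$ has positive mean, while its image under $\phi$ has negative mean. A rare action with these advantages is better on average and still loses probability.

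Gaps only decrease, so the flat exit of [1] cannot produce such an alternation. We let both branches improve, in interleaved steps. The amplifier then stays with the branch that is worse on average, and passes on more regret than it received. The exits are themselves earlier amplifiers, and most of the work is in keeping them on schedule.

### 1.5. What is not claimed

We do not address the remaining factor of $H$ between [1] and (2). The rule is fixed as $H$ grows. If $\Lambda<\infty$ and advantages are divided by $H$ before the rule is applied, Theorem 1.3 for the rescaled process gives a polynomial bound. Our hard processes have at most two distinct actions per state, but they use duplicates of these to set the initial probabilities. We claim nothing about sampling, function approximation, or the ratio clipping of PPO.

### 1.6. Related work

The dimension-free $1/T$ rate of discounted NPG is due to Agarwal, Kakade, Lee and Mahajan [4], who build on the per-state regret argument of Even-Dar, Kakade and Mansour [5]. After [1], Barua and Khodadadian [3] proved the lower bound $\frac1{128}\min\{H,H\log|\mathcal A|/(\eta T)\}$, which matches (2) up to constants at $\eta=1/H$. These results concern linear $\phi$.

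The closest work is that of Li, Liu and Wei [6], who introduced the class (1); their $\phi$ is our $e^\phi$. They prove convergence of values and policies, an exact asymptotic rate, and global linear convergence. Our question is the worst case over processes, and we know of no earlier classification of that kind. Li, Wei, Chi and Chen [7] prove an exponential lower bound for softmax policy gradient, whose steps carry small probability and visitation factors. The exponent in (1) has no such factors. Policy improvement with $f$-divergences is studied by Belousov and Peters [10].

Three ideas are borrowed. The amplifier, and the tuning of its evidence to cancel at a prescribed time, come from [1]. The upper bound combines the regret argument of [4, 5] with the summation by parts familiar from Karamata's majorization inequality. Finally, $\psi_\lambda$ is the utility function of constant absolute risk aversion $\lambda$, and the compounding of one rejected favourable gamble into an exponential parallels Rabin's calibration theorem [11].

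## 2. Preliminaries

**Lemma 2.1.** *The update (1) is regular with response $\phi$. If $\phi$ is a bi-Lipschitz response, then so is the rule $\pi^+(a)=\pi(a)e^{\phi(A(a)-\nu)}$, where $\nu$ is chosen to normalize.*

The second rule maximizes $\sum_a p(a)A(a)-\sum_a\pi(a)f(p(a)/\pi(a))$ over distributions $p$, where $f'=\phi^{-1}\circ\log$.

*Proof.* Let $L_0$ be a Lipschitz constant of $\phi$. Put $F=\log(\pi^+/\pi)$ and $J=\sum\pi^+\max(A,0)$. For both rules $F$ is nondecreasing in $A$, so Chebyshev's association inequality gives
$$m/2\le J\le I+m/2.$$
Nonnegativity of relative entropy gives $\sum\pi F\le0\le\sum\pi^+F$. For (1) this yields $-L_0m\le\log Z\le L_0J$. For the second rule it yields $-L_0J\le\phi(-\nu)\le L_0m$, and so $-Cm\le\nu\le CJ$ for a constant $C$. In both cases (R1) follows.

For (R2), the function $\chi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$, and $\chi(m/2)\ge\min(m,m^2)/6$. For (1), since $\sum\pi A=0$, there is $c_1>0$ depending only on $\phi$ with
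$$I=\sum\pi^+\big(1-e^{-\phi(A)}\big)A\ \ge\ c_1\sum\pi^+\chi(\max(A,0))\ \ge\ c_1\chi(J)\ \ge\ c_1\chi(m/2).$$
For the second rule, similarly,
$$I=\sum\pi\,\big(e^{\phi(A-\nu)}-1\big)(A-\nu)\ \ge\ c_1\chi\Big(\sum\pi|A-\nu|\Big)\ \ge\ c_1\chi(m/2),$$
where the last step uses $|\nu|\le\sum\pi|A-\nu|$. □

**Lemma 2.2.** *If $\Lambda<\infty$, the infimum in (3) is attained. If $0<\lambda<\Lambda$, there are $u,v>0$ with*

$$-\phi(-v)\,(1-e^{-\lambda u})>\phi(u)\,(e^{\lambda v}-1). \tag{4}$$

*Proof.* The inequality $\phi\ge\eta\psi_\lambda$ says that
$$\frac{\phi(-v)}{\psi_\lambda(-v)}\le\eta\le\frac{\phi(u)}{\psi_\lambda(u)}\qquad\text{for all }u,v>0.$$
Both ratios are positive. So a suitable $\eta$ exists exactly when no left ratio exceeds a right ratio. This condition is closed in $\lambda$, and its failure is (4). □

**Lemma 2.3.** *If $I_t$ is the value of $I$ at $(h,s)$ in iteration $t$, then $g_t^h(s)-g_{t+1}^h(s)\ge I_t\ge0$.*

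*Proof.* The difference equals $I_t+\sum_a\pi^h_{t+1}(a\mid s)\,P^h(g_t^{h+1}-g_{t+1}^{h+1})(s,a)$. Apply (R2) and backward induction on $h$. □

Suppose now that the actions at a state form two classes, with a common action-value in each. Let the first class have total probability $p$, and let $\delta$ be its action-value minus that of the second. The *logit* is $z=\log(p/(1-p))$.

**Lemma 2.4.**

1. *For each $B$ there is $C_B$ such that $|\phi(\delta)|\le B$ and $p|\delta|\le1$ imply $|z^+-z-\phi(\delta)|\le C_B\,p|\delta|$.*
2. *For each $\theta>0$ there is $c_\theta>0$ such that $\delta\ge\theta$ implies $z^+-z\ge c_\theta$.*

*Proof.* The two advantages are $A_0=(1-p)\delta$ and $A_1=-p\delta$. Hence $m=2p(1-p)|\delta|$ and $I=(p^+-p)\delta$. The increment $\zeta=z^+-z$ is the difference of the two log-ratios in (R1).

(1) By (R1), $p^+\le e^{B+2L}p$, so $m+I\le(2+e^{B+2L})p|\delta|$. Also $|\phi(A_0)-\phi(A_1)-\phi(\delta)|\le2Lp|\delta|$. Now apply (R1) to both classes.

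(2) Since $I\ge0$ we have $\zeta\ge0$. Therefore $p^+-p\le p(1-p)(e^\zeta-1)$, that is, $I\le m(e^\zeta-1)/2$. With (R2) this gives
$$e^\zeta-1\ge2\min(1,m)/L.$$
If $\zeta\le1$, then also $I\le m$, and (R1) gives
$$\zeta\ge\min\{\phi(\theta/2),-\phi(-\theta/2)\}-3Lm.$$
The second bound handles all $m$ below a small constant, and the first handles the rest. □

## 3. The staircase family

Fix $0<\lambda<\Lambda$. By (4) and continuity there are rationals $u>\theta>0$ and $v>0$ such that, with $\alpha=\phi(u)$ and $\beta=-\phi(-v)$,

$$\beta\,(1-e^{-\lambda(u-\theta)})>\alpha\,(e^{\lambda(v+\theta)}-1). \tag{5}$$

Put $c=u+v$ and $d\mu=\lambda e^{\lambda x}\,dx$. The variable $x$ will be logarithmic time, and $\mu$ will count iterations.

### 3.1. Staircases

Let $\lfloor x\rfloor_\omega$ be the largest element of $\omega+c\mathbb Z$ not exceeding $x$, and set
$$S_{\ell,\omega}(x)=\ell-\lfloor x\rfloor_\omega,\qquad\text{so that}\quad \ell-x\le S_{\ell,\omega}(x)<\ell-x+c .$$
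The *partner* of $S=S_{\ell,\omega}$ is $S'=S_{\ell-\theta,\,\omega+u-\theta}$. It is lower by $\theta$ on average. The next lemma says that the rule nevertheless accumulates evidence against it.

**Lemma 3.1.** *There is $\rho>0$ such that, for all $\ell$, $\omega$ and $x$,*

$$-\beta e^{\lambda x}\le\int_{-\infty}^x\phi(S-S')\,d\mu\le-\rho e^{\lambda x}.$$

*Proof.* On each period $[\omega+ic,\omega+(i+1)c)$, the difference $S-S'$ equals $-v$ for a length $u-\theta$, and then equals $u$ for a length $v+\theta$. The left inequality follows.

If the change occurs at $x^*$, the period contributes
$$e^{\lambda x^*}\big[-\beta(1-e^{-\lambda(u-\theta)})+\alpha(e^{\lambda(v+\theta)}-1)\big],$$
which is negative by (5). So the integral is negative at the ends of periods. Within a period it first falls and then rises, so it is negative everywhere. Multiplied by $e^{-\lambda x}$, it is a continuous $c$-periodic function of $x-\omega$ that does not depend on $\ell$. Its maximum is therefore negative. □

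### 3.2. Constants and the clock

Let $K$ be a positive integer multiple of $\theta$ with $\phi(\theta)(e^{\lambda K}-1)\ge\beta+1$, and put
$$\alpha_0=\frac{\beta+1}{e^{\lambda\theta}-1},\qquad\alpha_1=\alpha_0+LK,\qquad\alpha_2=\alpha_1+L(K+c).$$
Choose a mesh $0<\kappa\le\min(1/4,\theta/2)$ with $1,u,v,\theta\in\kappa\mathbb Z$ and

$$e^{2\lambda\kappa}\le2,\qquad\alpha_2(e^{2\lambda\kappa}-1)\le\rho/2. \tag{6}$$

Until the end of the proof of Proposition 4.1, $C$ denotes constants that depend only on the rule and on the choices made so far. We take $W$ large, then $M$ large, and then $n$ large. Put
$$w=W\log n,\qquad\tau=Mw,\qquad|\mathcal A|=2\lceil e^{\beta\tau}\rceil .$$
Logarithmic time and the iteration count are related by
$$x_t=\lambda^{-1}\log(1+t/\tau),\qquad t(x)=\tau(e^{\lambda x}-1),\qquad dt=\tau\,d\mu .$$

Call an integer $t\ge0$ *typical* if $|t-t(i\kappa)|>w$ for all integers $i\ge1$. Consecutive points $t(i\kappa)$, $i\ge0$, are at least $\tau\lambda\kappa\ge4w$ apart. So $0$ is typical, and each cell $[i\kappa,(i+1)\kappa)$ with $i\ge0$ contains $x_t$ for some typical $t$.

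### 3.3. The process

A triple $s=(k,\ell,\omega)$ of multiples of $\kappa$, with $\omega$ taken modulo $c$, is *admissible* if
$$0<k\le n,\qquad k\le\ell\le n+\theta,\qquad\phi(\ell-k)\le\alpha_1 .$$
All triples with $k\le0$ stand for a single *terminal* state. The *target* of $s$ is the staircase $S=S_{\ell,\omega}$ cut off at $k$:
$$G_s(x)=S(x)\mathbf 1\{x<k\}\qquad(x\ge0).$$
We will make the gap of $s$ follow its target.

For admissible $s$, let $k'$ be the largest element of $\omega+c\mathbb Z$ strictly below $k$. Then $\Delta=\ell-k'\ge\ell-k+\kappa$ is the height of the last step of $G_s$. Define
$$s^{\rm ex}=(k',k',\omega),\qquad s^{[i]}=(i,\ \ell-\theta,\ \omega+u-\theta).$$
The target of $s^{[i]}$ is the partner $S'$ cut off at $i$. The target of $s^{\rm ex}$ satisfies

$$\Delta+G_{s^{\rm ex}}=\max(S,\Delta),\qquad\text{which equals }S\text{ for }x<k. \tag{7}$$

Finally, put $j_0=k-\theta$ if $\phi(\ell-k)\ge\alpha_0$, and $j_0=k-K$ otherwise.

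**Definition 3.2.** The process is the same at every layer, and each reward is $1$ minus a cost. The terminal state is absorbing and costs nothing. An admissible triple is a *chance state* if $\ell-k<\theta$, and an *amplifier* otherwise.

| state | actions | cost | successor |
|---|---|---|---|
| chance | all | $0$ | $(k,k+\theta,\omega)$ with probability $\frac{\Delta}{\Delta+k+\theta-\ell}$, otherwise $s^{\rm ex}$ |
| amplifier | $N$ copies of *continue* | $0$ | $s^{[j+\kappa]}$ with probability $q$, otherwise $s^{[j]}$ |
| amplifier | the rest, copies of *exit* | $\Delta$ | $s^{\rm ex}$ |

The cost $\Delta$ is paid in $\lceil\Delta\rceil$ equal instalments, along a private corridor of states at which all actions coincide. Each amplifier has its own parameters $N$, $q\in[0,1]$ and $j\in\kappa\mathbb Z\cap[j_0,k-2\kappa]$, which are chosen in Section 4. The start state is $s_0=(n,n,0)$.

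**Proposition 3.3 (admissibility and size).** *For any choice of the parameters:*

1. *Every successor in the table is admissible or terminal.*
2. *There are at most $Cn^3$ states, and every trajectory reaches the terminal state within $Cn$ layers.*
3. *The optimal expected cost from each triple is $0$.*

*Proof.* (1) This is clear for $s^{\rm ex}$. For $(k,k+\theta,\omega)$, use $\phi(\theta)\le LK\le\alpha_1$. At an amplifier, for $j_0\le i<k$, we have $i<\ell-\theta$. If $j_0=k-\theta$, then $\phi(\ell-\theta-i)\le\phi(\ell-k)\le\alpha_1$. Otherwise $\phi(\ell-\theta-i)\le\phi(\ell-k)+LK\le\alpha_0+LK$.

(2) There are $O(n^2)$ triples, and each corridor has length $O(n)$. The coordinate $k$ falls by at least $\kappa$ in any two consecutive moves of the table, so a trajectory makes $O(n)$ such moves. The coordinate $\ell$ falls by $\Delta$ whenever $\Delta$ is paid, rises by at most $\theta$ per move, and stays in $[-c,n+\theta]$. So the total cost is $O(n)$, and hence so is the total corridor length.

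(3) Always continue. □

Take $H$ at least the bound in part (2). At pairs $(h,s)$ reachable from layer 1, the horizon never cuts a trajectory short. By induction along the acyclic transition graph, the iterates at these pairs do not depend on $h$. We write $g_t(s)$ for their gaps. At a triple, $g_t(s)$ is the expected total cost under $\pi_t$.

## 4. The gap profile, and the lower bound

**Proposition 4.1.** *The parameters can be chosen so that, for every admissible $s=(k,\ell,\omega)$ and every typical $t$,*

$$|g_t(s)-G_s(x_t)|\le\frac{k}{\kappa n^2}. \tag{8}$$

*Proof, in six steps.* We use induction on $k$, treating amplifiers before chance states for each $k$. The terminal state has gap and target $0$. At a chance state, (7) shows that the targets of the two successors average to $G_s$, so (8) is inherited.

Fix an amplifier $s$. All its possible successors have first coordinate at most $k-\kappa$, so they have already been treated. Their errors are at most $\epsilon=1/(\kappa n)$.

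*Step 1 (the evidence).* The action-value of continue minus that of exit is
$$\delta_t=\Delta+g_t(s^{\rm ex})-(1-q)\,g_t(s^{[j]})-q\,g_t(s^{[j+\kappa]}).$$
It does not depend on $N$. For typical $t$ it is within $2\epsilon$ of $\bar\delta(x_t)$, where for all real $x$ we set
$$\bar\delta(x)=\max(S(x),\Delta)-S'(x)\big[(1-q)\mathbf 1\{x<j\}+q\mathbf 1\{x<j+\kappa\}\big].$$
For $x<j$ we have $\bar\delta=S-S'$. Since $S'>0$ on $(-\infty,k)$, for $x\ge j$ we have $-v\le\bar\delta\le S(j_0)\le\ell-k+K+c$. Hence

$$-\beta\le\phi(\bar\delta)\le\alpha_2\quad\text{everywhere}. \tag{9}$$

Suppose $t$ is within $w$ of $t(\xi)$, where $\xi$ is a positive multiple of $\kappa$. By Lemma 2.3, the gap of each successor lies between its values at typical times in the two cells adjoining $\xi$. The function $\max(S,\Delta)$ drops by at most $c$ at $\xi$. Therefore
$$\bar\delta(\xi-\kappa)-c-2\epsilon\le\delta_t\le\bar\delta(\xi)+c+2\epsilon .$$
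So at all times, typical or not,

$$|\phi(\delta_t)|\le C,\qquad|\delta_t|\le Cn. \tag{10}$$

Moreover,

$$\delta_t\ge\Delta-\epsilon\ge\theta\qquad\text{whenever }x_t\ge j+2\kappa. \tag{11}$$

Indeed, either both successors of continue are terminal, or both have gap at most $\epsilon$ at a typical time in the cell $[j+\kappa,j+2\kappa)$, and hence at all later times.

*Step 2 (the ideal logit).* Define
$$y_t=\tau\int_{-\infty}^0\phi(\bar\delta)\,d\mu+\sum_{0\le i<t}\phi(\delta_i).$$
Compare the term $\phi(\delta_i)$ with $\tau\int_{x_i}^{x_{i+1}}\phi(\bar\delta)\,d\mu$. If $i$ is typical, then $\bar\delta$ is constant on this interval and the two differ by at most $2L\epsilon$. Otherwise they differ by at most $C$. The number of atypical $i<t$ is at most
$$(2w+1)\frac{t+w}{\tau\lambda\kappa}\le\frac{C(t+\tau)}{M}.$$
Since $t+\tau=\tau e^{\lambda x_t}$, we obtain

$$\Big|\frac{y_t}{\tau}-\int_{-\infty}^{x_t}\phi(\bar\delta)\,d\mu\Big|\le C\Big(\frac1M+\frac1n\Big)e^{\lambda x_t}. \tag{12}$$

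*Step 3 (the cancellation).* Let $t^*=\lceil t(k)\rceil$. At $t=t^*$, the estimate (12) also holds with $k$ in place of $x_t$, because the rounding changes the integral by at most $C/\tau$.

For $(j,q)=(j_0,0)$, Lemma 3.1 and the definition of $j_0$ give
$$\int_{-\infty}^k\phi(\bar\delta)\,d\mu\ge e^{\lambda j_0}\big[-\beta+\phi(\ell-k)(e^{\lambda(k-j_0)}-1)\big]\ge e^{\lambda j_0}\ge e^{-\lambda K}e^{\lambda k}.$$
For $(j,q)=(k-2\kappa,1)$, Lemma 3.1, (9) and (6) give
$$\int_{-\infty}^k\phi(\bar\delta)\,d\mu\le e^{\lambda(k-\kappa)}\big[-\rho+\alpha_2(e^{\lambda\kappa}-1)\big]\le-\frac\rho4\,e^{\lambda k}.$$
For large $M$ and $n$, it follows that $y_{t^*}$ is positive at the first choice and negative at the second.

Now $y_{t^*}$ is continuous in $q$, and it has the same value at $(j,1)$ as at $(j+\kappa,0)$. By the intermediate value theorem we can fix $(j,q)$ with $y_{t^*}=0$.

*Step 4 (no earlier cancellation).* Suppose $x_t<j+2\kappa$. Use Lemma 3.1 up to $\min(x_t,j)$, and (9) and (6) from there to $x_t$. This bounds the integral in (12) above by $-\rho e^{\lambda x_t}/4$. For large $M$ and $n$ we get

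$$y_t\le-\frac\rho8(t+\tau)\qquad(x_t<j+2\kappa). \tag{13}$$

For the remaining $t\le t^*$, (11) and $y_{t^*}=0$ give $y_t\le-\phi(\theta)(t^*-t)$. With $\rho'=\min(\rho/8,\phi(\theta))$, therefore,

$$y_t\le-\rho'\min(t+\tau,\ t^*-t)\qquad(0\le t\le t^*). \tag{14}$$

The increments of $y$ are bounded by (10), so every time covered by (13) satisfies $t^*-t\ge\tau/C$. For large $M$, (11) thus gives

$$\delta_t\ge\theta\qquad\text{for all }t\ge t^*-w. \tag{15}$$

Note also that $t^*\ge t(\kappa)\ge4w$.

*Step 5 (the true logit).* Let $p_t$ be the total probability of continue and $z_t$ its logit. By (9) and (14), $-\beta\tau\le y_0<0$. As $N$ runs from $1$ to $|\mathcal A|/2$, the initial logit $z_0=\log(N/(|\mathcal A|-N))$ runs from at most $-\beta\tau$ to $0$ in steps smaller than $2$. Choose $N$ with $|z_0-y_0|\le1$.

Let $t_1=t^*-\lceil(4/\rho')\log n\rceil$. For large $W$ we have $t_1\ge t^*-w$. By (14),
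$$\sum_{0\le t\le t_1}e^{y_t}\le Cn^{-4}.$$
We claim that $|z_t-y_t|\le2$ for $t\le t_1$. If this holds at all $i<t$, then $p_i|\delta_i|\le Cne^{y_i}\le1$ at those times. Lemma 2.4(1) and (10) then give
$$|z_t-y_t|\le1+Cn\sum_{i<t}e^{y_i}\le2,$$
which proves the claim. Consequently $p_t\le Cn^{-4}$ for $t\le t_1$.

Also $z_{t_1}\ge-C\log n$, because $y_{t^*}=0$ and $y$ has bounded increments. From $t_1$ on, (15) and Lemma 2.4(2) make $z_t$ rise by at least $c_\theta$ per step. So $1-p_t\le n^{-4}$ for $t\ge t^*+C\log n$.

None of these constants depends on $W$ or $M$. We may therefore fix $W$ so large that, for typical $t$,
$$p_t\le Cn^{-4}\ \text{ if }x_t<k,\qquad1-p_t\le n^{-4}\ \text{ if }x_t\ge k .$$

*Step 6 (evaluation).* For typical $t$ with $x_t<k$, write
$$g_t(s)=\Delta+g_t(s^{\rm ex})-p_t\delta_t$$
and use (7). For typical $t$ with $x_t\ge k$, write
$$g_t(s)=(1-q)\,g_t(s^{[j]})+q\,g_t(s^{[j+\kappa]})+(1-p_t)\delta_t,$$
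and note that all three targets vanish. In both cases, for large $n$,
$$|g_t(s)-G_s(x_t)|\le\frac{k-\kappa}{\kappa n^2}+\frac{C}{n^3}\le\frac{k}{\kappa n^2}.\qquad\square$$

*Proof of Theorem 1.4.* Proposition 3.3 gives the bounds on the horizon and the number of states, and $|\mathcal A|=2\lceil n^{\beta MW}\rceil$.

Since $0$ is typical, (8) and (7) bound the expected cost of the uniform policy by $n+\theta+c+1$, from any triple or corridor state. Truncation by the horizon only lowers this cost, and a gap never exceeds it. So $\Gamma\le n+\theta+c+1$.

Given $T\ge0$, choose a typical $t\ge T$ with $x_t\le x_T+2\kappa$. We have $G_{s_0}(x)\ge n-x$ for all $x\ge0$. Lemma 2.3 and (8) give
$$g_T(s_0)\ge g_t(s_0)\ge n-x_T-2\kappa-\frac1{\kappa n}\ge n-1-\frac{\log(1+T)}{\lambda}.\qquad\square$$

## 5. The upper bound, and the dichotomy

Section 6.1 of [1] reads (2) as a bound on the cumulative regret $\sum_tg_t$. For a nonlinear rule, the quantity that is nearly conserved from layer to layer is an exponentially weighted regret.

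*Proof of Theorem 1.3, in four steps.* Put $\lambda=\Lambda$ and, by Lemma 2.2, take $\eta>0$ with $\phi\ge\eta\psi_\lambda$. Let $\Psi(x)=(e^{\lambda x}-1)/\lambda$, read as $x$ if $\lambda=0$. This function is convex, with $\Psi(x)\ge x$ and

$$e^{\lambda x}\psi_\lambda(x-y)=\Psi(x)-\Psi(y). \tag{16}$$

Fix $T$ and set $\mathcal C^h(s)=\sum_{t<T}\Psi(g_t^h(s))$, so that $\mathcal C^{H+1}=0$.

*Step 1 (one state).* Fix $(h,s)$ and an optimal action $a^\star$ there. Write $g_t=g_t^h(s)$ and $\bar g_t=P^hg_t^{h+1}(s,a^\star)$. The advantage of $a^\star$ under $\pi_t$ is $g_t-\bar g_t$.

Put $I_t'=\min(I_t,1)$. By (R2), $m_t\le\sqrt{LI_t'}+LI_t$. The log-probability of $a^\star$ starts at $-\log|\mathcal A|$ and is never positive. So (R1) gives, for every $T'$,

$$\sum_{t<T'}\Big[\eta\,\psi_\lambda(g_t-\bar g_t)-2L^2\big(I_t+\sqrt{I_t'}\big)\Big]\le\log|\mathcal A|. \tag{17}$$

*Step 2 (reweighting).* By Lemma 2.3, the weights $e^{\lambda g_t}$ are nonincreasing and at most $e^{\lambda\Gamma}$. Since (17) bounds every partial sum, summation by parts bounds the weighted sum by $e^{\lambda\Gamma}\log|\mathcal A|$. Apply (16), and Jensen's inequality to $\Psi(\bar g_t)$. The result is

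$$\eta\Big(\mathcal C^h(s)-\max_{s'}\mathcal C^{h+1}(s')\Big)\le e^{\lambda\Gamma}\log|\mathcal A|+2L^2\sum_{t<T}e^{\lambda g_t}\big(I_t+\sqrt{I_t'}\big). \tag{18}$$

*Step 3 (the error terms).* Lemma 2.3 gives $\sum_te^{\lambda g_t}I_t\le e^{\lambda\Gamma}\Gamma$. It also gives $g_{t+1}\le g_t-I_t'$. Since $\Psi'\ge e^{\lambda(g_t-1)}$ on $[g_t-I'_t,g_t]$, we get
$$e^{\lambda g_t}I_t'\le e^\lambda\big(\Psi(g_t)-\Psi(g_{t+1})\big).$$
Multiplying by $t+1$ and summing gives $\sum_{t<T}(t+1)e^{\lambda g_t}I_t'\le e^\lambda\,\mathcal C^h(s)$. By Cauchy–Schwarz,
$$\sum_{t<T}e^{\lambda g_t}\sqrt{I_t'}\le\Big(\sum_{t<T}\frac{e^{\lambda g_t}}{t+1}\Big)^{1/2}\big(e^\lambda\,\mathcal C^h(s)\big)^{1/2}\le\sqrt{e^{\lambda(\Gamma+1)}\log(eT)\,\mathcal C^h(s)} .$$

*Step 4 (all layers).* Let $X=e^{-\lambda\Gamma}\max_{h,s}\mathcal C^h(s)$. Summing (18) over the layers gives
$$\eta X\le H\big(\log|\mathcal A|+2L^2\Gamma\big)+2L^2H\sqrt{e^\lambda X\log(eT)} .$$
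The last term is at most $\eta X/2+2L^4e^\lambda H^2\log(eT)/\eta$. Therefore
$$X\le\frac{2H(\log|\mathcal A|+2L^2\Gamma)}{\eta}+\frac{4L^4e^\lambda H^2\log(eT)}{\eta^2}.$$
Finally $\Gamma\le H$, and by monotonicity $Tg_T^h(s)\le\mathcal C^h(s)\le e^{\lambda\Gamma}X$. □

*Proof of Theorem 1.2.* By Lemma 2.2, the hypothesis of part (1) is equivalent to $\Lambda=0$. In that case apply Theorem 1.3. Otherwise fix $\lambda\in(0,\Lambda)$ and apply Theorem 1.4 with $n=\lfloor H/C\rfloor$. The gap is at least $n/2-1$ as long as $1+T\le e^{\lambda n/2}$. □

*Proof of Corollaries 1.5 and 1.6.* If $\Lambda<\infty$, Theorem 1.3 gives $1\le\mathcal T(R)\le\lceil R^6e^{\Lambda R}\rceil$ for large $R$. For each $\lambda\in(0,\Lambda)$, Theorem 1.4 with $n=\lfloor R-C\rfloor$ and $H=\lceil Cn\rceil$ gives $\mathcal T(R)\ge e^{\lambda(n-2)}-1$ for large $R$. This proves Corollary 1.5.

Suppose $\phi(x)\ge\eta x$ for all $x$. If $\phi$ is odd, replacing $x$ by $-x$ gives equality. If $\phi$ is concave, then $\phi(x)-\eta x$ is concave and nonnegative on $\mathbb R$, hence constant, hence zero. Corollary 1.6 now follows from Theorem 1.2. □

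*The values in Remark 1.7.* The first row is immediate, and the last follows from oddness.

In the third row, $\phi\ge\eta\psi_\lambda$ near $0$ forces $\eta_-\le\eta\le\eta_+$. Any such $\eta$ works with $\lambda=0$.

In the second row, $\phi\ge\eta'\psi_\lambda$ near $0$ forces $\eta'=\eta$. Letting $x\to\infty$ then gives $\lambda\ge\eta/b$. This value works because $\psi_\lambda(x)\le\min(x,1/\lambda)$ and, with $y=e^{-x}$,
$$\tanh x-\psi_1(x)=\frac{y(1-y)^2}{1+y^2}\ge0.$$

## 6. What remains

### 6.1. Two actions

Duplicate actions enter Section 4 only in Step 5, where they give each amplifier an initial logit of order $-\log n$. We do not know whether Theorem 1.4 holds for every regular rule with two actions and uniform initialization.

### 6.2. Two further directions

The factor $\log(eT)$ in Theorem 1.2(1) is absent for NPG. We have not decided whether it is needed when $\phi$ has a corner at $0$. Also, Corollary 1.5 gives the exponent per unit of initial gap. When $0<\Lambda<\infty$, our bounds place the exponent per layer between a positive constant and $\Lambda$, without determining it.

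## 7. Verification

The proofs above have not been machine-checked. They rest on no numerical computation and use no theorem from the references, which are cited for context and credit.

## References

[1] Korea Superintelligence Labs, *A two-state lower bound for constant-step natural policy gradient in finite-horizon Markov decision processes*, preprint, 2026. The source of the amplifier and of the question about multiplying regret.

[2] A. Barua and S. Khodadadian, *Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes*, arXiv:2607.22982. The bound (2) is its Theorem 1 at $h=1$.

[3] A. Barua and S. Khodadadian, *Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound*, arXiv:2611.28628. Cited for its Theorem 1.

[4] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, *On the theory of policy gradient methods: optimality, approximation, and distribution shift*, Journal of Machine Learning Research **22** (2021); arXiv:1908.00261.

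[5] E. Even-Dar, S. M. Kakade and Y. Mansour, *Online Markov decision processes*, Mathematics of Operations Research **34** (2009).

[6] W. Li, J. Liu and K. Wei, *$\phi$-Update: a class of policy update methods with policy convergence guarantee*, ICLR 2025. The summary in Section 1.6 follows its abstract.

[7] G. Li, Y. Wei, Y. Chi and Y. Chen, *Softmax policy gradient methods can take exponential time to converge*, Mathematical Programming **201** (2023), 707–802.

[8] M. Hessel et al., *Muesli: combining improvements in policy optimization*, ICML 2021.

[9] X. B. Peng, A. Kumar, G. Zhang and S. Levine, *Advantage-weighted regression: simple and scalable off-policy reinforcement learning*, arXiv:1910.00177.

[10] B. Belousov and J. Peters, *$f$-Divergence constrained policy improvement*, arXiv:1801.00056.

[11] M. Rabin, *Risk aversion and expected-utility theory: a calibration theorem*, Econometrica **68** (2000).
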